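# Exponential Capacity at Every Basin Radius Below π/2 in Weighted Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillatory associative memory should store many patterns and recover each of them from large phase errors. In Kuramoto honeycomb networks these goals conflict. The number of bits per oscillator guaranteed at basin radius $\rho$ vanishes as $\rho$ approaches $\pi/2$, the radius at which no network can hold two memories. We show that nonuniform weights prevent this collapse. There is an absolute constant $R_0>0$ such that, for every $\rho<\pi/2$ and all sufficiently large $n$, some network of $n$ identical Kuramoto oscillators with symmetric nonnegative weights has at least $2^{R_0n}$ stable phase-locked configurations, each recovered whenever every phase is off by at most $\rho$. We also show that errors must be allowed to grow during retrieval. If they never exceed $\rho$, the asymptotic rate of any network is $O(\pi/2-\rho)$, an order that honeycombs attain. The construction is an existence proof: $R_0$ is small, the weights span many scales, and spurious stable states are not excluded.

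## I. Introduction

An associative memory stores patterns as attractors and corrects a noisy pattern by running its own dynamics [3]. Its *rate* is the number of stored bits per unit, and its *radius* is the size of the errors that it always corrects. Suitably designed Hopfield networks combine very large capacity with error correction [4], [5]. Oscillator implementations are surveyed in [6].

In Kuramoto networks, a positive rate can be obtained from winding numbers. Taylor [7] observed that rings attached to a tree have exponentially many stable states. Guo et al. [2] classified the stable states of chains of rings, called honeycombs, and proposed them as memories. Basins on a single ring are studied in [8].

Our starting point is the work of Ogranovich et al. [1]. They prove that honeycomb memories have a sup-norm basin radius independent of the number of rings, and they describe a tradeoff between capacity and robustness. Their radius is at most $\pi/4$ when all stable states are used. With long rings and small winding numbers, their argument gives any radius $\rho<\pi/2$, at a rate proportional to $\pi/2-\rho$. We know of no earlier construction whose rate stays bounded away from zero as $\rho\to\pi/2$.

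This paper makes three contributions. First, we construct weighted networks that keep a fixed positive rate at every radius below $\pi/2$. The radius is optimal, and the rate is optimal up to an absolute factor for $\rho\ge\pi/4$. Second, we prove that the honeycomb tradeoff has the best possible order, over all graphs and weights, when the error ball must be forward invariant, as it is in [1]. Third, we show how to realize the memories of an energy computed by a suitable circuit with a bounded number of oscillators per gate, without losing any radius.

The construction borrows two ideas. Codes with the separation that we need were constructed by Alon and Alweiss [9], using the method of Gargano, Körner and Vaccaro [10], which examines the first and last places where two words differ. We adapt that method to obtain a code computed by a circuit of linear size. Our reduction to pairwise couplings is a dynamical version of perturbative gadgets [11], [12], analyzed by singular perturbation arguments in the spirit of [13].

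Section II fixes the model. Section III states the main results and describes the code and its decoder. Section IV turns the decoder into a network, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Kuramoto Networks and Memories

A *network* is a system
$$\dot\theta_i=\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i),\qquad i=1,\dots,n, \tag{1}$$
where $a_{ij}=a_{ji}\ge0$ and the graph of positive weights is connected. It is the gradient flow of the energy $-\sum_{i<j}a_{ij}\cos(\theta_i-\theta_j)$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\mathbf 1=(1,\dots,1)$ and $\mathrm i=\sqrt{-1}$. Trajectories are lifted to $\mathbb R^n$. Configurations are counted modulo $2\pi$ and modulo rotations $\theta\mapsto\theta+t\mathbf 1$.

**Definition 1 (Memory of radius $\rho$).** An equilibrium $\theta^*$ is a *$\rho$-memory* if the Hessian of the energy at $\theta^*$ is positive definite on $\mathbf 1^\perp$, and every trajectory with $\|\theta(0)-\theta^*\|_\infty\le\rho$ converges to a rotation of $\theta^*$. It is *non-overshooting* if these trajectories satisfy $\|\theta(t)-\theta^*\|_\infty\le\rho$ for all $t\ge0$.

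All $n$ oscillators are counted and all may be perturbed, including auxiliary ones.

We use the following result from the appendix of [1].

**Proposition II.1 (Basin estimate [1]).** Suppose that the phase differences of an equilibrium $\theta^*$ of (1) across edges, reduced modulo $2\pi$, have absolute value at most $\pi/2-\rho'$. If $\|\theta(0)-\theta^*\|_\infty<\rho'$, then $\|\theta(t)-\theta^*\|_\infty$ is nonincreasing and $\theta(t)$ converges to a rotation of $\theta^*$.

The Hessian at such an equilibrium is a Laplacian with positive edge weights. Hence $\theta^*$ is a non-overshooting $\rho$-memory for each $\rho<\rho'$.

### B. Clusters of Oscillators

Intermediate stages of the construction lock groups of oscillators together. A *cluster space* $\mathcal X\subset\mathbb R^n$ consists of the vectors that are constant on each part of a given partition. An *energy* on $\mathcal X$ is a smooth, rotation-invariant function that is $2\pi$-periodic in the phase of each part. Its flow is its Euclidean gradient flow within $\mathcal X$. Definition 1 applies with perturbations restricted to $\mathcal X$.

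In $\mathcal X_N=\{\theta:\theta_{N+1}=\dots=\theta_n\}$, the last $n-N$ oscillators form the *reference*. An energy is then a function $F$ of $x=(\theta_i-\theta_n)_{i\le N}\in\mathbb T^N$, and its flow is
$$\dot x=-M_N\nabla F(x),\qquad M_N=I+\frac{\mathbf 1\mathbf 1^{\mathsf T}}{n-N}. \tag{2}$$
In these coordinates the perturbations of size at most $\rho$ form the set
$$K_\rho=\{e:\ \max(0,e_1,\dots,e_N)-\min(0,e_1,\dots,e_N)\le2\rho\}.$$
We use the notation $K_\rho$ in every dimension.

### C. Circuits

**Definition 2 (Circuit).** A circuit on $\mathbb T^N$ is a sequence of gates. A *form* is a real affine combination of the functions $\cos x_i$, $\sin x_i$ and the outputs of earlier gates. Each gate takes two forms $f_1,f_2$ and returns one of the following:

1. the product $f_1f_2$;
2. the quotient $f_1/f_2$, provided that $f_2>0$ everywhere;
3. the positive root $U$ of $U^2+f_2U/(1+U)=f_1$, provided that $0<f_1\le1$ and $f_2\ge0$ everywhere.

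The circuit's output is a form. In a root gate, $f_2$ is called the *control*.

Affine combinations are free, so only nonlinear operations are counted.

## III. Main Results

### A. Capacity Near the Maximal Radius

**Theorem III.1 (A fixed rate at every radius below $\pi/2$).** There is an absolute constant $R_0>0$ with the following property. For every $\rho<\pi/2$ there is $n_0=n_0(\rho)$ such that, for every $n\ge n_0$, some weighted network (1) on $n$ oscillators has at least $2^{R_0n}$ distinct $\rho$-memories. Its maximum degree is at most $n_0+1$.

The point is that $R_0$ does not depend on $\rho$. Elementary bounds show how much room is left.

**Proposition III.2 (Packing bounds).** A network has at most $(\pi/\rho)^n$ distinct $\rho$-memories if $0<\rho<\pi/2$, and at most one if $\rho\ge\pi/2$.

Thus the best asymptotic rate lies between $R_0$ and $2$ throughout $[\pi/4,\pi/2)$, and jumps to zero at $\pi/2$. The next result shows that no argument based on invariance of the error ball can detect this jump.

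**Theorem III.3 (The tradeoff without overshoot).** Let $0<\rho<\pi/2$ and $\gamma=\pi/2-\rho$. Every network on $n$ oscillators has at most $2^{6\gamma n+1}$ non-overshooting $\rho$-memories.

The order of this exponent is sharp. Take a honeycomb with rings of length $\lfloor2\pi/\gamma\rfloor+1$, consecutive rings sharing one node, and use only the winding numbers $0,\pm1$. Proposition II.1 gives at least $3^{\gamma(n-1)/(2\pi)}$ non-overshooting $\rho$-memories.

### B. Encoding Scheme

Suppose that all coordinates of $\theta-\theta'$ lie in an arc of length $4\rho$. Then some configuration is within $\rho$ of both $\theta$ and a rotation of $\theta'$. For $\rho$ near $\pi/2$, the coordinate differences of any two memories must therefore be nearly dense in the circle. We give a code with this property.

Fix $d\ge3$ and a large integer $m$. For $j=1,\dots,d$, set
$$m_j=mj(j+1),\qquad t_j=2^{-13-j}.$$
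Let $\Lambda=\prod_j\{0,\dots,m_j-1\}$ and $B=|\Lambda|$. Write $q<_jp$ if $q,p\in\Lambda$ differ only in coordinate $j$ and $q_j<p_j$. Given $\sigma\in[0,1]^\Lambda$ and $s\in\mathbb R^\Lambda$, define recursively
$$z_p=\sigma_p+\mathrm i\sum_{j=1}^d t_j\sum_{q<_jp}s_qz_q,\qquad Z_p=z_p^{\,2^{14}}. \tag{3}$$
This takes $O(B)$ products, with a constant independent of $d$. The codeword of $s\in\{\pm1\}^\Lambda$ is
$$\xi^s=(\arg s_p,\ \arg Z_p,\ -\arg Z_p)_{p\in\Lambda}\in\mathbb T^{3B}.$$

**Proposition III.4 (A code with dense differences).** For each $d\ge3$ and all sufficiently large $m$, there are $\sigma$ and $\mathcal C\subset\{\pm1\}^\Lambda$ with $|\mathcal C|\ge2^{B/2}$ such that:

(i) all $z_p$ are nonzero for $s\in\mathcal C$, and $\mathcal C$ is defined by at most $5B$ affine inequalities in the quantities $\operatorname{Re}(s_pz_p)$, $\operatorname{Im}(s_pz_p)$ and $|z_p|^2$;

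(ii) for distinct $s,s'\in\mathcal C$, every point of $\mathbb T$ is within $3\cdot2^{-d}$ of a coordinate of $\xi^s-\xi^{s'}$.

### C. Decoding by Gradient Descent

The errors in a received word lie within $\rho$ of an unknown common offset. Given that offset, the bits can be read from the coordinates $\arg s_p$ and verified by re-encoding. Testing all offsets in parallel would cost a factor of order $1/\gamma$. Instead, one extra phase $\phi$ scans the offsets and stops when verification succeeds. It returns to rest once the errors are removed.

**Proposition III.5 (A decoder of linear size).** Let $\pi/4\le\rho<\pi/2$ and $3\cdot2^{-d}<\pi-2\rho$. Let $\mathcal C$ be as in Proposition III.4, and let $M$ be a symmetric positive definite matrix. There is a smooth function $F(x,\phi)$ on $\mathbb T^{3B+1}$ such that:

(i) for each $s\in\mathcal C$, the point $(\xi^s,0)$ is a nondegenerate local minimum of $F$, and it attracts all of $(\xi^s+K_\rho)\times[-2\rho,2\rho]$ under
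$$\dot x=-M\nabla_xF,\qquad\dot\phi=-2\,\partial_\phi F; \tag{4}$$

(ii) $F$ is computed by $O(B)$ gates, with an absolute implied constant. All root gates have the same control $\mu(\phi)$, and $\mu(\phi)>2$ for $|\phi|\le2\rho$.

## IV. Implementation with Kuramoto Oscillators

It remains to replace the decoder by pairwise attractive couplings. The oscillators that implement the gates are corrupted along with all the others, so they must correct themselves without disturbing the rest.

**Proposition IV.1 (Realization at linear cost).** There is an absolute constant $C_1$ with the following property. Let $\pi/4\le\rho<\pi/2$. Let $F$ be an energy on $\mathcal X_N\subset\mathbb R^n$ computed by $S$ gates, where
$$n-C_1(N+S)>\frac{2\pi}{\pi/2-\rho}.$$
Let $\Xi$ be a finite set of $\rho$-memories of $F$. Suppose that all controls exceed $2$ on an open set $O\subset\mathbb T^N$ that contains $\Xi+K_\rho$ and is invariant under adding multiples of $\mathbf 1$. Then some network (1) on $n$ oscillators has at least $|\Xi|$ distinct $\rho$-memories.

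The controls are needed because a square root has a second branch, on which a corrupted oscillator could settle. When the control exceeds $2$, the gate's cubic equation has only one real root. The oscillator first finds that root and then follows it as the control decreases.

## V. Conclusion

For weighted Kuramoto networks, the optimal storage rate stays bounded away from zero up to the maximal radius $\pi/2$. It vanishes linearly if the error ball must be invariant. Our construction has a very small rate constant and gives no useful bounds on weight ratios or retrieval time. Unlike the honeycomb analysis, it does not classify all stable states. It remains open whether Theorem III.1 holds with unit weights, or with every stable state a $\rho$-memory.

## References

[1] A. Ogranovich, T. Guo, A. R. Venkatakrishnan, M. Shapiro, F. Bullo, and F. Pasqualetti, "Oscillator-based associative memory with exponential capacity: Theory, algorithms, and hardware implementation," arXiv:2604.01469, 2026.

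[2] T. Guo, A. Ogranovich, A. R. Venkatakrishnan, M. R. Shapiro, F. Bullo, and F. Pasqualetti, "Oscillatory associative memory with exponential capacity," *IEEE Conf. on Decision and Control*, 2025.

[3] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci.*, vol. 79, 1982.

[4] C. J. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," *J. Math. Neurosci.*, vol. 8, 2018.

[5] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019, 2017.

[6] A. Allibhoy and F. Pasqualetti, "Computing with coupled oscillator networks: Optimization, memory, and modern AI primitives," arXiv:2610.39703, 2026.

[7] R. Taylor, "There are no non-zero stable fixed points for dense networks in the homogeneous Kuramoto model," arXiv:1109.4451, 2011.

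[8] R. Delabays, M. Tyloo, and P. Jacquod, "The size of the sync basin revisited," arXiv:1706.00344, 2017.

[9] N. Alon and R. Alweiss, "On the product dimension of clique factors," arXiv:1905.10483, 2019.

[10] L. Gargano, J. Körner, and U. Vaccaro, "Sperner capacities," *Graphs Combin.*, vol. 9, 1993.

[11] J. Kempe, A. Kitaev, and O. Regev, "The complexity of the local Hamiltonian problem," *SIAM J. Comput.*, vol. 35, 2006.

[12] R. Oliveira and B. M. Terhal, "The complexity of quantum spin systems on a two-dimensional square lattice," *Quantum Inf. Comput.*, vol. 8, 2008.

[13] F. C. Hoppensteadt, "Singular perturbations on the infinite interval," *Trans. Amer. Math. Soc.*, vol. 123, 1966.

[14] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[15] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, "Flow and elastic networks on the n-torus: Geometry, analysis, and computation," *SIAM Rev.*, vol. 64, 2022.

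## Appendix

### A. Proofs of Proposition III.2 and Theorem III.3

The closed balls of radius $\rho$ about distinct $\rho$-memories are disjoint in $\mathbb T^n$. Comparing volumes gives the first bound of Proposition III.2. Any two closed balls of radius $\pi/2$ meet, which gives the second. ∎

For Theorem III.3, let $\theta^*$ be non-overshooting. For an edge $ij$, let $\Delta_{ij}\in(-\pi,\pi]$ represent $\theta_j^*-\theta_i^*$. Perturb oscillator $j$ by $\rho-2t$, where $0<t\le\rho$, and all others by $\rho$. Invariance of the ball requires
$$0\ge\dot\theta_i=a_{ij}\big(\sin(\Delta_{ij}-2t)-\sin\Delta_{ij}\big)=-2a_{ij}\cos(\Delta_{ij}-t)\sin t.$$
Exchanging $i$ and $j$, we find $\cos(\Delta_{ij}+t)\ge0$ for all $|t|\le\rho$. Hence $|\Delta_{ij}|\le\gamma$.

We count such equilibria with the zigzag approximation of [14]. Fix a walk of $2(n-1)$ steps that visits every node, and rotate $\theta^*$ so that the first node has phase $0$. Lift the phase along the walk and interpolate linearly, giving each step duration $\gamma$. The result is a 1-Lipschitz function $f$ on $[0,2\gamma(n-1)]$.

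Define $g$ by $g(0)=0$ and the following rule. On each successive interval of length $\pi/8$, its slope is $1$ if $f\ge g$ at the left endpoint, and $-1$ otherwise. By induction, $|f-g|\le\pi/4$. There are at most $2^{\lceil16\gamma(n-1)/\pi\rceil}\le2^{6\gamma n+1}$ possible functions $g$.

Suppose that two equilibria give the same $g$. They have lifts whose difference $D$ satisfies $\|D\|_\infty\le\pi/2$. On each edge, $D_j-D_i$ is congruent modulo $2\pi$ to $\Delta_{ij}-\Delta'_{ij}$, whose absolute value is less than $\pi$. The two numbers are therefore equal. As in the uniqueness theory of [15], subtract the equilibrium equations and pair with $D$ to get
$$\sum_{i<j}a_{ij}(\sin\Delta_{ij}-\sin\Delta'_{ij})(\Delta_{ij}-\Delta'_{ij})=0.$$
Sine is strictly increasing on $[-\gamma,\gamma]$, so the equilibria coincide. ∎

### B. Proof of Proposition III.4

*A growth bound.* Put $\lambda_j=2j(j+1)t_j$ and $\Gamma=\prod_j(1+\lambda_j)^{m_j}$. Then $\sum_jt_j/\lambda_j<1/2$. Since $\sum_{j\ge1}j^2(j+1)^22^{-j}=208$, we also have $\ln\Gamma\le208m/4096<m/16$.

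Suppose that nonnegative numbers $u_p$ satisfy
$$u_p\le h+\sum_jt_j\sum_{q<_jp}u_q \tag{5}$$
on a box $\{p\le p^*\}$. Induction in the product order, summing a geometric series along each axis, gives
$$u_p\le2h\prod_j(1+\lambda_j)^{p_j}\le2h\Gamma. \tag{6}$$
In particular, $|z_p|\le2\Gamma$ for every sign vector $s$.

*Choice of the code.* Draw the $\sigma_p$ independently and uniformly from $[0,1]$. For fixed $s$, the variable $z_p-\sigma_p$ is independent of $\sigma_p$. Thus $|z_p|<1/(4B)$ with probability at most $1/(2B)$. We can therefore fix $\sigma$ so that at least half of all sign vectors satisfy $|z_p|\ge1/(4B)$ for every $p$.

Partition $\mathbb C$ into half-open squares of side $h=2^{-d-18}/(B\Gamma)$. Classify these sign vectors by recording, for each axis-parallel line of $\Lambda$, the square that contains the sum of $s_pz_p$ over that line.

Each sum has modulus at most $2B\Gamma$, and $B$ is polynomial in $m$. Each line therefore allows at most $\Gamma^4e^{o(m)}\le e^{m/4+o(m)}$ squares. There are $\sum_jB/m_j<B/m$ lines, hence at most $e^{(1/4+o(1))B}$ classes. Since $1/4<(\ln2)/2$, the largest class $\mathcal C$ has at least $2^{B/2}$ elements for large $m$. It satisfies (i).

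*Dense differences.* Let $s\ne s'$ belong to $\mathcal C$, and put $\delta_p=s_pz_p-s'_pz'_p$. The sum of $\delta$ over any line has modulus at most $\sqrt2h$. For $J\subset\{1,\dots,d\}$, set $t_J=\sum_{j\in J}t_j$ and
$$u_p=|z_p-z'_p+\mathrm it_J\delta_p|=\big|(1+\mathrm it_Js_p)z_p-(1+\mathrm it_Js'_p)z'_p\big|.$$
Subtract the two recursions (3). For $j\in J$, write the sum over $q<_jp$ as the whole line sum minus $\delta_p$ minus the sum over $q>_jp$. This gives
$$u_p\le h+\sum_{j\notin J}t_j\sum_{q<_jp}|\delta_q|+\sum_{j\in J}t_j\sum_{q>_jp}|\delta_q|.$$

Reverse the axes in $J$. Among the sites where $s$ and $s'$ differ, let $p^*$ be minimal in the resulting product order. At each $q$ strictly below $p^*$ we have $s_q=s'_q$, so $|\delta_q|\le u_q$. Thus (5) holds on the box below $p^*$, and (6) yields
$$\left|\frac{z_{p^*}}{z'_{p^*}}-e^{-2\mathrm is_{p^*}\arctan t_J}\right|\le8Bh\Gamma=2^{-d-15}.$$
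It follows that $\arg Z_{p^*}-\arg Z'_{p^*}$ is within $2^{-d}$ of $-s_{p^*}2^{15}\arctan t_J$. Codewords contain both $\arg Z_{p^*}$ and its negative, so both signs occur among the coordinates of $\xi^s-\xi^{s'}$.

As $J$ varies, $t_J$ takes the values $k2^{-13-d}$ for $0\le k<2^d$. The angles $2^{15}\arctan t_J$ start at $0$, increase in steps of at most $4\cdot2^{-d}$, and end above $\pi$. This proves (ii). ∎

### C. Proof of Proposition III.5

Gate counts below have absolute constants. Other constants may depend on $\rho$, the code and $M$. Fix $\rho<\rho_1<\rho_2<\pi/2$ with $3\cdot2^{-d}<\pi-2\rho_2$. Write $x=(x_p^0,x_p^+,x_p^-)_p$, in the order used for $\xi^s$.

**Testing an offset.** With $t_+=\max(t,0)$, let
$$\psi(t)=\big(\sin(\rho_2-t)\big)_+^2\,\big(\sin(\rho_2+t)\big)_+^2.$$
This even $C^1$ function is positive exactly on $(-\rho_2,\rho_2)$ modulo $2\pi$, and $(\log\psi)''\le-4$ there. Define
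$$\ell(e,c)=\psi(c)\prod_{i=1}^{3B}\psi(e_i-c),\qquad G(x,c)=\sum_{s\in\mathcal C}\omega_s\,\ell(x-\xi^s,c),$$
where $\omega_s=\prod_p|Z_p|^8>0$.

If $x\in\xi^s+K_{\rho_2}$, only the summand $s$ can be nonzero. Indeed, a nonzero summand $s'$ would place all coordinates of $\xi^s-\xi^{s'}$ in an arc of length $4\rho_2$, contrary to Proposition III.4(ii).

The function $G$ can be computed with $O(B)$ products and *ramps* $t\mapsto t_+^2$. Three ramps give a step from one constant value to another across any prescribed interval. Proceed as follows.

1. Compute numbers $\hat s_p$ that equal $\operatorname{sign}\cos(x_p^0-c)$ whenever $|\cos(x_p^0-c)|\ge\cos\rho_2$.
2. Run (3) on $\hat s$.
3. Multiply $O(B)$ steps to obtain a function $\chi(\hat s)$ that agrees with the indicator of $\mathcal C$ on sign vectors. This is possible by Proposition III.4(i), since there are only finitely many sign vectors.
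4. Multiply $\chi(\hat s)\psi(c)$ by all the factors
$$\psi(x_p^0-c)+\psi(x_p^0-c-\pi)\quad\text{and}\quad|Z_p|^4\psi(x_p^\pm\mp\arg Z_p-c).$$
A factor of the second kind is a product of two ramps of bilinear expressions in $Z_p$ and $e^{\mathrm i(x_p^\pm-c)}$.

If a factor of the first kind vanishes, so does $G$. Otherwise $\hat s$ is a sign vector, and it is the only one that can contribute to $G$. The computation is correct in both cases.

Now replace each ramp by $(t^2+tU)/2$, where $U$ is a root gate with $f_1=t^2+\varsigma$ and control $\mu\ge0$, and $0<\varsigma\le1/2$. Ramps are homogeneous, so by rescaling them in order we can ensure $|t|\le1/2$, and hence $U\le1$, for all $\varsigma,\mu$. Call the resulting smooth function $\tilde G(x,c,\mu)$.

From $t^2\le U^2+\mu U$ we get $|t|\le U+\mu/2$. Consequently
$$|\partial_tU|=\frac{2|t|}{2U+\mu/(1+U)^2}\le4.$$
Thus $\nabla_x\tilde G$ is bounded independently of $\varsigma$ and $\mu$. Also $t\sqrt{t^2+\varsigma}\to t|t|$ in $C^1$, so $\tilde G(\cdot,\cdot,0)\to G$ in $C^1$ as $\varsigma\to0$.

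**Detecting errors.** Run (3) on the vector $(\cos x_p^0)_p$ and, with these values of $Z_p$, set
$$V(x)=\sum_p\Big[\sin^2x_p^0+\big(\operatorname{Im}(e^{-\mathrm ix_p^+}Z_p)\big)^2+\big(\operatorname{Im}(e^{\mathrm ix_p^-}Z_p)\big)^2\Big].$$
This uses $O(B)$ products. For $s\in\mathcal C$ and $e\in K_{\rho_2}$, all $|e_i|$ are less than $\pi$, so $V(\xi^s+e)$ vanishes only at $e=0$. Its quadratic part there is $\sum_p[(e_p^0)^2+|Z_p|^2((e_p^+)^2+(e_p^-)^2)]$. Hence $V$ is comparable to $|e|^2$ on $K_{\rho_2}$, and $e\cdot\nabla V\ge V$ near $e=0$.

**The energy.** Fix $2\rho<\phi_0<\phi_1<\pi$ and $-\cos\phi_1<b<1$. The function $X(\phi)=\sin\phi/(1+b\cos\phi)$ has $X'>0$ on $[-\phi_1,\phi_1]$. Put
$$y=\frac{X(\phi)-X(\phi_0)}{\tau},\qquad c=2\arctan y,\qquad\mu=\mu_0\big(X(\phi)-X(\phi_0)\big)^2,$$
with $\mu_0$ so large that $\mu>2$ for $|\phi|\le2\rho$. Define
$$H=-\tilde G(x,c,\mu)-\kappa y,\qquad F=\frac{VH-r^{5/2}}{V+\nu}-\cos\phi.$$
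The positive parameters $r,\kappa,\varsigma,\tau,\nu$ are chosen in this order, each sufficiently small given the previous ones. Since $\cos c$ and $\sin c$ are rational in $y$, statement (ii) holds.

For (i), fix one of the finitely many $s\in\mathcal C$. Write $x=\xi^s+e$, $g=\omega_s\ell(e,c)$ and $T=V/(V+\nu)$. Then
$$\nabla_xF=T\nabla_xH+\frac{r^{5/2}+\nu H}{(V+\nu)^2}\nabla V. \tag{7}$$
For $e\in K_{\rho_2}$ and $|\phi|\le\phi_1$, we also have
$$\partial_\phi F=\sin\phi-\frac{TX'}{\tau}\,(\partial_yg+\kappa'),\qquad\text{where }|\kappa'(x,\phi)-\kappa|\le\kappa/2. \tag{8}$$
To see this, note that the total $y$-derivative of $\tilde G$ is
$$\frac{2}{1+y^2}\,\partial_c\tilde G+2\mu_0\tau^2y\,\partial_\mu\tilde G.$$
For fixed $\varsigma$, the second term is $O(\tau)$ because $\tau y$ is bounded. Replacing $\mu=\mu_0\tau^2y^2$ by $0$ in the first term changes it by $O(\tau^2)$. The $C^1$ convergence to $G$ now gives (8).

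Within $K_{\rho_2}\times(-\pi,\pi)$, the set $\{g>0\}$ is the open convex set where $|c|<\rho_2$ and all $|e_i-c|<\rho_2$. On it, $\log g$ is even and strongly concave. Let $c^*(e)$ be the midpoint of the range of $(0,e_1,\dots,e_{3B})$, and put
$$g_0=\min_{e\in K_{\rho_1}}g(e,c^*(e))>0.$$
Choose $c_1>0$ with $g(0,c_1)=g_0/8$. Write $\|e\|^2=e^{\mathsf T}M^{-1}e$.

*Step 1: capture.* Let $\mathcal D$ be the set where $\|e\|\le r$, $|\phi|\le\phi_1$ and $c\le c_1$. We may assume $\nu\le r^2$ and $|\nu H|\le r^{5/2}/2$. For $0<\|e\|\le r$, equation (7) gives
$$e\cdot\nabla_xF\ge T\left(\frac{r^{5/2}}{2(V+\nu)}-Cr\right)>0,$$
since $V+\nu=O(r^2)$. Thus $\|e\|$ decreases.

At $\phi=-\phi_1$ we have $\partial_yg=0$, so (8) gives $\dot\phi>0$. At $c=c_1$, the derivative $\partial_yg$ is below a negative constant and $\sin\phi>0$, so $\dot\phi<0$. Hence $\mathcal D$ is forward invariant.

At $e=0$ we have $\nabla_xF=0$ and $\partial_\phi F=\sin\phi$. The only critical point in $\mathcal D$ is therefore $(e,\phi)=(0,0)$, and it attracts $\mathcal D$. Its Hessian is block diagonal with positive definite blocks $\nu^{-2}(r^{5/2}+\nu H)\nabla^2V$ and $1$.

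*Step 2: search.* Start with $e\in K_\rho$ and $|\phi|\le2\rho$. For small $\tau$ we have $c<-\pi/2$, and so $g=0$. If $\|e\|\le r$, we are in $\mathcal D$. Otherwise follow the trajectory until $\|e\|=r$, or $g=g_0/2$, or $e\in\partial K_{\rho_1}$.

Until then, $c<c^*(e)$ by continuity, and log-concavity gives $\partial_yg\ge0$. Also $T\ge1/2$. By (8),
$$\dot\phi\ge\frac{\kappa\min_{[-\phi_1,\phi_1]}X'}{2\tau}-2.$$
This stage therefore lasts a time $O(\tau/\kappa)$. By (7), $|\dot e|$ is bounded during it independently of $\tau$ and $\nu$. For small $\tau$, the trajectory cannot reach $\partial K_{\rho_1}$. If it reaches $\|e\|=r$, then $c\le c^*(e)<c_1$ and it is in $\mathcal D$. The remaining case is $g=g_0/2$.

*Step 3: correction.* On the compact set $\Omega=\{g\ge g_0/4,\ \|e\|\ge r\}$ we have $|y|<1$. Use $v=(e,c)$ as coordinates. By the order in which the parameters are chosen, we can make $F$ differ by at most $r^3$ in $C^1(\Omega)$ from
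$$-g-\frac{r^{5/2}}V-\cos\phi_0.$$
The middle term is $O(r^{1/2})$. Since $F$ decreases, a trajectory starting at $g=g_0/2$ cannot leave $\Omega$ through $g=g_0/4$.

Evenness and strong log-concavity give $-v\cdot\nabla g\ge|v|^2/C$ on $\Omega$. Also $v\cdot\nabla(-1/V)\ge-C|e|^2$, because the left side is nonnegative for small $e\neq0$ and bounded elsewhere. Hence
$$v\cdot\nabla F\ge|v|^2/C-Cr^{5/2}|v|^2-r^3|v|>0\quad\text{on }\Omega.$$
So $\Omega$ contains no critical point, and the trajectory must leave it through $\|e\|=r$. At that moment $g(e,c)\ge g_0/4$, which forces $|c|<c_1$ for small $r$. The trajectory is then in $\mathcal D$. ∎

### D. Separation of Time Scales

The basin of a nondegenerate minimum is open, and attraction is uniform on its compact subsets. A $\rho$-memory therefore persists, with a small displacement, under sufficiently small $C^2$ changes of the energy. We need two singular versions of this fact.

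**Lemma A.1 (Stiff couplings).** Let $\mathcal Y\subset\mathcal X$ be cluster spaces, and let $E_0,E_1$ be energies on $\mathcal X$, with $E_0$ invariant under translations by $\mathcal Y$. Suppose that:

(i) $\zeta$ is a critical point of $E_0$ whose Hessian is positive definite on $\mathcal X\cap\mathcal Y^\perp$;

(ii) every $E_0$-trajectory starting within sup-distance $\rho$ of $\zeta$ converges to $\zeta+\mathcal Y$;

(iii) $0$ is a $\rho$-memory of $E_1(\zeta+\cdot)$ on $\mathcal Y$.

Then, for large $\lambda$, the energy $\lambda E_0+E_1$ has a $\rho$-memory $\zeta_\lambda$, and $\zeta_\lambda\to\zeta$.

*Proof.* Work modulo rotations and write $\theta=\zeta+y+z$, with $y\in\mathcal Y$ and $z\perp\mathcal Y$. The implicit function theorem, applied to $\nabla_yE_1=0$ and $\nabla_zE_0+\lambda^{-1}\nabla_zE_1=0$, gives a critical point $\zeta_\lambda\to\zeta$. By the Schur complement criterion, $\lambda E_0+E_1$ is strongly convex on a fixed Euclidean ball about $\zeta$ for all large $\lambda$. The concentric ball $\mathcal B$ of half the radius lies in the basin of $\zeta_\lambda$.

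Hypotheses (ii) and (iii) also hold for a slightly larger radius. Orthogonal projection onto $\mathcal Y$ averages coordinates, so it does not increase the sup norm. Start within $\rho$ of $\zeta_\lambda$. In the time variable $\lambda t$, the vector field tends to $-\nabla E_0$. Thus $z$ enters any prescribed small ball in time $O(1/\lambda)$, while $y$ moves by $o(1)$. For large $\lambda$, strong convexity of $E_0$ in $z$ keeps $z$ in that ball.

Gronwall's inequality then makes $y$ follow the flow in (iii), as accurately as desired, for any fixed time. The trajectory therefore enters $\mathcal B$. ∎

The next lemma releases one oscillator from the reference. Its relative phase is denoted by $u$. Assume $\rho\ge\pi/4$ and fix $\beta\in(2\rho,\pi)$.

**Lemma A.2 (Releasing one oscillator).** Let $\xi$ be a $\rho$-memory of an energy $F$ on $\mathcal X_N$, with $N\le n-2$. Let $O\supset\xi+K_\rho$ be open and invariant under adding multiples of $\mathbf 1$. Let $E(x,u)$ be an energy on $\mathcal X_{N+1}$, let $\alpha:\mathbb T^N\to\mathbb R$ be smooth, and let $0<w_0\le1$. Put $w=u-\alpha(x)$ and $\bar F(x)=E(x,\alpha(x))$. Suppose that $\|\alpha\|_{C^1}\le\delta$, $\|\bar F-F\|_{C^2}\le\delta$, and
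$$w\,\partial_uE\ge\frac{w^2}{\delta w_0},\qquad|\nabla_xE-\nabla\bar F|\le\delta\,|\partial_uE| \tag{9}$$
whenever $|w|\le w_0$, and also whenever $x\in O$ and $|w|\le\beta$.

If $\delta$ is sufficiently small, independently of $E$, $\alpha$ and $w_0$, then $E$ has a $\rho$-memory. It tends to $(\xi,0)$ as $\delta\to0$.

*Proof.* Let $\bar\xi$ be the minimum of $\bar F$ near $\xi$. By (9), $\partial_uE=0$ and $\partial_u^2E>0$ on $\{w=0\}$. Hence $(\bar\xi,\alpha(\bar\xi))$ is a nondegenerate minimum of $E$.

A direct calculation from (2) shows that, along the flow of $E$,
$$\frac{d}{dt}\Big(x-\frac{u}{n-N}\mathbf 1\Big)=-M_N\nabla_xE.$$
Set $\hat x=x-w\mathbf 1/(n-N)$, $P=|\partial_uE|$ and $Q=|\nabla\bar F(\hat x)|$. Wherever (9) holds, $|w|\le\delta P$, so $|\nabla_xE-\nabla\bar F(\hat x)|\le C\delta P$. With $D^+$ denoting the upper right derivative, it follows that
$$\big|\dot{\hat x}+M_N\nabla\bar F(\hat x)\big|\le C\delta(P+Q),\qquad D^+|w|\le-\tfrac12P+CQ. \tag{10}$$
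Here $C$ is independent of $\delta$, and $Q$ is uniformly bounded.

Start from a perturbation $(e,e_u)\in K_\rho$ of the minimum. Then $|w(0)|<\beta$. Also $e-e_u\mathbf 1/(n-N)\in K_\rho$, because $e_u/(n-N)$ lies between $0$ and $e_u$. Thus $\hat x(0)$ is within $o(1)$ of $\xi+K_\rho$.

As long as (9) applies, (10) gives $\int_0^tP\le C(1+t)$. Moreover, $P\ge1/\delta$ while $|w|\ge w_0$. So $|w|\le w_0$ after a time $O(\delta)$, during which $\hat x$ moves by $O(\delta)$. In particular $\hat x$, and hence $x$, stays in $O$, which justifies the use of (9) during this stage. Afterwards, (10) keeps $|w|\le w_0$, so (9) applies for all time.

The total error in the equation for $\hat x$ on $[0,t]$ is $O(\delta(1+t))$. By Gronwall's inequality, at a fixed time $\hat x$ is well inside a neighborhood of $\xi$ on which $\bar F$ is uniformly strongly convex. There, consider
$$\big((\hat x-\bar\xi)^{\mathsf T}M_N^{-1}(\hat x-\bar\xi)\big)^{1/2}+\sqrt\delta\,|w|.$$
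Since $Q\le C|\hat x-\bar\xi|$, (10) bounds its upper derivative by $-|\hat x-\bar\xi|/C-\sqrt\delta P/4$ for small $\delta$. As $P\ge|w|/\delta$, this function decreases exponentially to zero. ∎

### E. Proof of Proposition IV.1

We change the energy in finitely many steps. At each step, parameters are chosen so that all memories in $\Xi$ persist and remain distinct, and their perturbation sets stay in $O$. The set $O$ places no restriction on new coordinates.

*Step 1: removing the gates.* Call a product of at most six forms a *term*. The energy will always be a sum of terms, and initially it is a single form.

Let $v(x)$ be the output of the last gate. Write the current energy as $F=\Phi(x,v(x))$, where $\Phi(x,U)$ is a polynomial of degree at most six in $U$. According to the type of the gate, let $q(x,U)$ be
$$U-f_1f_2,\qquad f_2U-f_1,\qquad\text{or}\qquad(1+U)(U^2-f_1)+f_2U.$$
For every $x$ we have $q(x,v)=0$ and $\partial_Uq(x,v)>0$. For $x\in\bar O$, we have $\partial_Uq>0$ for all real $U$. In the third case this follows from $3U^2+2U-f_1+f_2\ge2/3$. Hence, for some $\omega>0$, the continuous function $\partial_U(q^2)/(U-v)$ is positive on
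$$\mathcal R=\{x\in\bar O\}\cup\{|U-v(x)|\le2\omega\}.$$

Put $H=\Phi+\kappa U^8+\lambda q^2$, choosing first $\kappa$ small and then $\lambda$ large. The implicit function theorem gives a zero $\tilde v(x)$ of $\partial_UH$ with $\|\tilde v-v\|_{C^2}=O(1/\lambda)$. Thus $H(x,\tilde v(x))$ is as close to $F$ in $C^2$ as desired.

Furthermore, $\partial_UH/(U-\tilde v)>0$ on $\mathcal R$. For $|U|$ beyond a threshold independent of $\lambda$, the derivative of $\kappa U^8$ dominates that of $\Phi$, and the derivative of $q^2$ has the same sign. Below that threshold, $\lambda^{-1}\partial_UH/(U-\tilde v)$ converges uniformly to $\partial_U(q^2)/(U-v)$.

Now define
$$E(x,u)=\Phi\Big(x,\frac{\sin u}{\eta}\Big)+\lambda\,q\Big(x,\frac{\sin u}{\eta}\Big)^2+\kappa\Big(\frac{2-2\cos u}{\eta^2}\Big)^4.$$
We verify Lemma A.2 as $\eta\to0$, with $w_0=\omega\eta$.

If $U_1$ is a sufficiently large constant and $U_1\eta\le|u|\le(\beta+\pi)/2$, the last term dominates, and
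$$\operatorname{sign}(u)\,\partial_uE\ge\frac{|u/\eta|^7}{C\eta},\qquad|\nabla_xE|\le C|u/\eta|^6.$$
On $|U|\le U_1$, the function $E(x,\eta U)$ converges smoothly to $H$. So $\partial_uE$ has a zero $\alpha(x)$ with $\alpha/\eta\to\tilde v$ in $C^2$, and $\bar F\to H(\cdot,\tilde v)$ in $C^2$. For $|u|\le U_1\eta$ and $(x,u/\eta)\in\mathcal R$, we obtain
$$w\,\partial_uE\ge\frac{w^2}{C\eta^2},\qquad|\nabla_xE-\nabla\bar F|\le\frac{C|w|}{\eta}.$$
Together, these estimates give (9) for any prescribed $\delta$ once $\eta$ is small.

One gate has been removed at the cost of one oscillator and a bounded number of terms. After all gates are removed, there are $N+S$ free phases and $O(S+1)$ terms.

*Step 2: reducing the degree.* For smooth functions $a(x),b(x)$, consider
$$W=\frac2{\eta^2}\big[(1+\eta a)(1-\cos u)-\eta b\sin u\big].$$
Write $Re^{\mathrm i\alpha}=2\eta^{-2}(1+\eta a+\mathrm i\eta b)$, with $R>0$ and $\alpha$ near $0$. Then
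$$W=\bar W+R\,(1-\cos(u-\alpha)),\qquad\bar W=-b^2+\eta ab^2+O(\eta^2)\ \text{ in }C^2.$$
As $\eta\to0$, we have $R\to\infty$, while $\alpha$, $\nabla\alpha$ and $\nabla R/R$ are $O(\eta)$. For $|w|\le\beta$ we have $1-\cos w\le\tan(\beta/2)|\sin w|$. Lemma A.2 therefore applies, with $w_0=1$ and the whole torus in place of $O$, to either of the following replacements of a summand:
$$-b^2\ \longrightarrow\ W,\qquad\qquad ab^2\ \longrightarrow\ (W+b^2)/\eta. \tag{11}$$
Each costs one oscillator. In the first, $a$ may be chosen freely.

A term with $k\ge3$ factors can be written as
$$ab_1b_2=\tfrac14a(b_1+b_2)^2-\tfrac14a(b_1-b_2)^2,$$
where $a$ has $k-2$ factors. The second replacement turns this into two terms with $k-1$ factors, plus a quadratic polynomial. Repeating, we reach a quadratic polynomial in the sines and cosines of $N'=O(N+S)$ phases.

*Step 3: making the couplings attractive.* Call an energy *admissible* if, up to a constant, it has the form
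$$-\sum_{i<j}a_{ij}\cos(x_i-x_j)-\sum_i\operatorname{Re}(\bar h_ie^{\mathrm ix_i}),\qquad a_{ij}\ge0,\ h_i\in\mathbb C. \tag{12}$$
Say that $p=\sum_jp_j\cos(x_j-\vartheta)$, with all $p_j\ge0$, has *direction* $\vartheta$. Call it *simple* if it has one summand. If $a$ is a form, then $W$ equals $-\frac2\eta(a\cos u+b\sin u)$ plus an admissible expression. We may also shift the origin of any new phase. The following summands can be made admissible at bounded cost.

(a) *The summand $-p^2$, where $p$ has direction $\vartheta$.* Use the first replacement with $b=p$ and $a=-\sum_jp_j\sin(x_j-\vartheta)$. Then
$$a\cos u+b\sin u=\sum_jp_j\cos(u+\vartheta-\pi/2-x_j),$$
so a shift of $u$ makes $W$ admissible. This also handles $+f^2$ for simple $f$, since $\cos^2=1-\sin^2$.

(b) *The summand $-2pf$, where $f$ is simple and has the same direction as $p$.* Write
$$-2pf=-(\varepsilon p+f/\varepsilon)^2+f^2/\varepsilon^2+\varepsilon^2p^2. \tag{13}$$
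For small $\varepsilon$, discard the last summand as a small $C^2$ perturbation. Apply (a) to the other two.

(c) *The summand $-2pf$, where $f$ is simple and the two directions are arbitrary.* After a small perturbation, the directions are not opposite. Use (13) again, treating its last two summands as in (b). For the first, use the first replacement with $b=\varepsilon p+f/\varepsilon$ and $a=k(\varepsilon p-f/\varepsilon)$, where $k\in\mathbb R$. Then
$$a\cos u+b\sin u=\varepsilon p\,(\sin u+k\cos u)+\varepsilon^{-1}f\,(\sin u-k\cos u).$$
The two expressions in $u$ have directions $\pi/2\mp\arctan k$. Choose $k$ and the origin of $u$ so that these match the directions of $p$ and $f$. Then apply (b) twice.

Subtracting a large multiple of the constant $\sum_j(\cos^2x_j+\sin^2x_j)$ writes our quadratic polynomial as an affine function minus $2N'$ squares of linear forms $b$. The first replacement, with $a=0$, turns each $-b^2$ into an admissible expression plus $-\frac2\eta b\sin u$. Every linear form $b$ is a sum of four expressions with directions $0,\pi/2,\pi,3\pi/2$. Four applications of (c) finish each square.

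We have reached an energy (12) with $N''\le C_1(N+S)$ free phases, where $C_1$ is absolute.

*Step 4: replacing the reference by a ring.* The reference still contains $L=n-N''>2\pi/(\pi/2-\rho)$ oscillators. Join them in a cycle with unit weights, and call its energy $E_0$. By Proposition II.1, the twisted state $\theta_{N''+k}=2\pi k/L$ is a $\rho$-memory of this cycle.

The $L$th roots of unity span $\mathbb C$ over $\mathbb R$ and sum to zero. We can therefore write $h_i=\sum_kb_{ik}e^{2\pi\mathrm ik/L}$ with all $b_{ik}>0$. Set
$$E_1=-\sum_{i<j\le N''}a_{ij}\cos(\theta_i-\theta_j)-\sum_{i,k}b_{ik}\cos(\theta_i-\theta_{N''+k}).$$
When the cycle is held in a rotation of its twisted state, $E_1$ equals (12). Apply Lemma A.1 with $\mathcal X=\mathbb R^n$ and $\mathcal Y=\mathcal X_{N''}$. For large $\lambda$, the function $\lambda E_0+E_1$ is the energy of a connected network with the required memories. ∎

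### F. Proof of Theorem III.1

We may assume $\rho\ge\pi/4$. Choose $d\ge3$ with $3\cdot2^{-d}<\pi-2\rho$. Take a code from Proposition III.4 with $B>2\pi/(\pi/2-\rho)$. Set $N=3B+2$ and $n_0=C_0B$, where $C_0$ is a sufficiently large absolute integer.

*One block.* Apply Proposition III.5 with $M=I+\mathbf 1\mathbf 1^{\mathsf T}/(n_0-N)$. On $\mathcal X_N\subset\mathbb R^{n_0}$, define
$$E_0=F(x_1,\dots,x_{3B},\ x_{N-1}-x_N),\qquad E_1=-\cos x_N.$$
The scanning phase $\phi=x_{N-1}-x_N$ is carried by a pair of oscillators, so it exerts no net torque on the reference. By (2), the flow of $E_0$ induces exactly (4).

Apply Lemma A.1, with $\mathcal Y$ given by two clusters: this pair and everything else. Hypothesis (iii) holds because the phase difference of the two clusters starts in $(-\pi,\pi)$ and relaxes to zero. Thus $\lambda E_0+E_1$ has at least $2^{B/2}$ distinct $\rho$-memories for large $\lambda$.

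This energy has $O(B)$ gates. The set $O=\{\mu(x_{N-1}-x_N)>2\}$ satisfies the hypothesis of Proposition IV.1. For large enough absolute $C_0$, so does $n_0$. We obtain a network on $n_0$ oscillators with at least $2^{B/2}$ distinct $\rho$-memories.

*Many blocks.* For $n\ge n_0$, take $\lfloor n/n_0\rfloor$ copies of this network, and treat each leftover oscillator as a block of its own. Let $E_0$ now be the sum of the block energies. Choose one node in each block, and let $E_1$ be the energy of a unit-weight path through these nodes.

Choose any memory in each block, rotated so that the chosen node has phase $0$. Apply Lemma A.1 with the blocks as clusters. Hypothesis (iii) holds because, when the cluster phases lie in an interval shorter than $\pi$, their range cannot increase, and the only equilibrium is synchrony, which is nondegenerate.

One large $\lambda$ works for all of the finitely many choices. The resulting network is connected, has maximum degree at most $n_0+1$, and has at least
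$$2^{(B/2)\lfloor n/n_0\rfloor}\ge2^{n/(4C_0)}$$
distinct $\rho$-memories. The theorem follows with $R_0=1/(4C_0)$. ∎
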